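# A log n Size Threshold for Stable Deterministic Learnware Specifications at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware specification summarizes $n$ records by $m$ weighted points whose Gaussian kernel mean embedding is within $\eta$ of the empirical one. Lei, Tan and Zhou (2026) bound the risk it adds, against RKHS-compatible adversaries, by order $C_{\rm stab}(m)/n$, assuming that the reduced set is a regular local optimum. What can be guaranteed without that assumption, if the generator may be redesigned?

We answer this for deterministic, order-independent generators of bounded total weight, in the membership game where the adversary knows all records but one. Fix a small accuracy, let the data lie in a ball whose dimension and squared radius are between $C\log n$ and a power of $n$, and let $C\log\log n\le m\le n$. Then the best distribution-free risk is
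$$e^{-\Theta(m)}/\sqrt n+1/n,$$
up to a factor $\log^2n$. In this setting, order $\log n$ points are therefore necessary and sufficient for a risk near $1/n$. The lower bound combines an Euler class with a Poincaré inequality. The matching generator, which is not computationally efficient, draws a seed from fluctuations in the data.

## 1. Introduction

A learnware consists of a model and a public specification that lets other users find it (Zhou & Tan, 2024). The standard specification is the reduced kernel mean embedding (RKME), a short weighted list of points that approximates the training data in a reproducing kernel Hilbert space (RKHS). No noise is added to it, so any protection it offers must come from its weak dependence on individual records.

Lei et al. (2026) formalize this idea. They measure what a specification reveals beyond the model, and they bound this risk by $\Lambda C_{\rm stab}(m)/n+o(1/n)$ for adversaries that use RKHS statistics of norm at most $\Lambda$. The bound assumes that the competing datasets differ in one record and that their reduced sets lie on one regular branch of local optima. They suggest regularization or selection rules to maintain this stability.

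This paper asks what the best deterministic rule can achieve. The answer is governed by the *oversampling ratio* $q=m\eta^2$, which compares the size $m$ with the $\eta^{-2}$ points that suffice for accuracy alone. Our results concern deterministic, order-independent generators of bounded total weight, in a game that satisfies the one-record assumption exactly. The contributions are as follows.

- **A lower bound for every generator.** Suppose the dimension is at least of order $q+\log(1/\eta)$ and the squared radius is at least logarithmic. Then every generator has risk $\Omega(\eta^2e^{-Cq}/\sqrt n)$ on some distribution. At fixed size, no such rule gives a distribution-free $O(1/n)$ bound.
- **A generator with nearly the same exponent.** Once $q$ exceeds $\log m$ times a doubly logarithmic term, some generator attains the exponent $q$ up to a factor $\min\{\eta^{-2},\log m\}$. It needs no regularity assumption, and the dimension enters only through logarithms.
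- **The threshold.** At fixed accuracy, on the domains described in the abstract, the optimal risk passes from $n^{-1/2+o(1)}$ to $n^{-1+o(1)}$ at size $m=\Theta(\log n)$.

## 2. Preliminaries and Minimax Risk of Specification

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and a subscript marks a dependence. We assume $n\ge2$ and $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. Proofs are in Appendices B and C.

### 2.1. Reduced-Set Generators

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $R\ge1$. Let $\mathcal H$ be the RKHS of $e^{-|x-y|^2/2}$, with feature map $\varphi$. Then $\|\varphi(x)\|=1$ and $\|\varphi(x)-\varphi(y)\|\le|x-y|$. For $D=(X_1,\dots,X_n)$, write $\widehat\mu_D=\frac1n\sum_i\varphi(X_i)$.

**Definition 2.1** (Generator). For $B\ge1$, an $(m,\eta,B)$-generator is a measurable, permutation-invariant map $F:\mathcal X^n\to\mathcal H$ such that, for every $D$,
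$$F(D)=\sum_{j=1}^m\beta_j\varphi(z_j),\qquad \sum_j|\beta_j|\le B,\qquad \|F(D)-\widehat\mu_D\|\le\eta .$$
The weights may be negative or zero, and the points $z_j$ may lie anywhere in $\mathbb R^d$.

No continuity is assumed. Every function of $\widehat\mu_D$ is permutation-invariant, including the projection studied by Lei et al. (2026).

Generators exist when $m\ge\eta^{-2}$. This follows from Maurey's lemma (Pisier, 1981): a convex combination of vectors of norm at most one is within $\epsilon$ of an average of $\lceil\epsilon^{-2}\rceil$ of them.

### 2.2. The Replacement Game

**Definition 2.2** (Replacement game). The challenger draws $D\sim P^n$, a fresh record $X_1'\sim P$, and a fair bit $T$. It sets $Y_T=X_1$ and $Y_{1-T}=X_1'$. The adversary receives the model, the specification, and $(Y_0,Y_1,X_2,\dots,X_n)$, and guesses $T$.

This is a learnware-inversion game in the sense of Lei et al. (2026, Definition 2.1). It satisfies the coupling condition of their Theorem 4.6 for every model.

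Their RKHS-compatible tests have the form $g(U)=\psi(\langle v,U\rangle)$, where $\|v\|\le\Lambda$ and $\psi:\mathbb R\to[-1,1]$ is 1-Lipschitz. They bound the risk through a certificate $\mathrm{CInf}^{\mathcal H,\Lambda}$ (their Eq. (22)).

Let $D'=(X_1',X_2,\dots,X_n)$, and define
$$S(F,P)=\mathbb E\|F(D)-F(D')\|,\qquad S^*=\inf_F\sup_PS(F,P),$$
where $F$ ranges over $(m,\eta,B)$-generators and $P$ over distributions on $\mathcal X$.

**Lemma 2.3** (Risk equals sensitivity). *In the replacement game, $\mathrm{CInf}^{\mathcal H,\Lambda}\le\frac\Lambda4S(F,P)$ for every model. If the model is independent of the data and $\Lambda(\eta+1/n)\le1$, then equality holds, and an RKHS-compatible adversary gains exactly this amount over the model-only optimum.*

For such $\Lambda$, the minimax risk is therefore $\Lambda S^*/4$. We state our results for $S^*$.

## 3. Lower Bound via Forced Fluctuation

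**Theorem 3.1** (Lower bound). *Let $q=m\eta^2$. Suppose that*
$$d\ge C_B\big(q+\log(1/\eta)\big),\qquad R^2\ge C_B\log\big((1+q)/\eta\big).$$
*Then for every $n$ and every $(m,\eta,B)$-generator $F$, some finitely supported $P$ satisfies*
$$S(F,P)\ge c_B\left(\frac{\eta^2e^{-Cq}}{\sqrt n}+\frac1n\right).$$
*The bound $S^*\ge3/(16n)$ holds without the assumptions on $d$ and $R$.*

The proof has two parts. The first finds a distribution on which the output cannot concentrate, however large the sample is. Let $\mathcal E$ be the event that every support point $x$ of $P$ occurs at least $nP(x)/2$ times.

**Proposition 3.2** (Forced fluctuation). *Under the assumptions of Theorem 3.1, there is $\delta\in[c_B\eta e^{-Cq},1]$ with the following property. For every $n$ and $F$, some finitely supported $P$, with all masses at least $\delta^2$, satisfies*
$$\|F(D)-\mathbb E_PF\|\ge\delta\quad\text{on }\mathcal E.$$

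The mean output depends continuously on $P$ even when $F$ is discontinuous. A topological argument therefore gives a $P$ whose mean output looks rotation-invariant to a chosen family of tests. An accurate output with few points cannot look that way.

The second part converts fluctuation into sensitivity.

**Lemma 3.3** (Poincaré inequality for symmetric maps). *Suppose $P$ is finitely supported with all masses at least $\delta^2$, and $F$ is permutation-invariant with $\|F\|\le2$. Then*
$$\mathbb E\|F-\mathbb EF\|\le\frac{\pi\sqrt{2n}}{\delta}S(F,P)+4\pi\sqrt n\,\Pr(\mathcal E^c).$$

The hard distributions have exponentially many support points in $q$, which is one source of the factor $e^{-Cq}$. The next section shows that an exponential loss is unavoidable.

## 4. Stable Generation via Data-Derived Seeds

Set
$$k_0=\log\big(nd\log(R/\eta)\big),\qquad \ell=\min\{\eta^{-2},\log m\}.$$

**Theorem 4.1** (Upper bound). *Suppose $2\le m\le n$ and $q\ge C\ell\log k_0$. Then there is an $(m,\eta,1)$-generator $F$ with nonnegative weights such that*
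$$\sup_PS(F,P)\le Ck_0^2\left(\frac{\eta\,e^{-cq/\ell}}{\sqrt n}+\frac1n\right).$$

### 4.1. Two Building Blocks

The first block is deterministic and handles data with few distinct values.

**Lemma 4.2** (Small supports). *Let $K$ be the convex hull of at most $N$ vectors in the unit ball of $\mathcal H$, where $N\ge3$. There are maps $T:K\to K$ with $\|T\mu-\mu\|\le\eta$ whose values are convex combinations of at most*

*(a) $C\eta^{-4}\log N$ of the vectors, with Lipschitz constant $C\eta^{-2}\log N$;*

*(b) $C\eta^{-2}\log N\cdot\log(\eta^{-1}\log N)$ of the vectors, with Lipschitz constant $2$.*

The second block handles any number of values, but needs a random tape $\omega$.

**Lemma 4.3** (Random tapes). *On a finite domain there is a random map $G_\omega$ that is almost surely a $(\lceil8\eta^{-2}\rceil,\eta,1)$-generator with nonnegative weights, and that satisfies*
$$\mathbb E_\omega\|G_\omega(D)-G_\omega(D')\|\le60/n$$
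*whenever $D$ and $D'$ differ in one record.*

Fixing a single tape makes $G_\omega$ deterministic and exposes it to Theorem 3.1. We instead let the data choose the tape.

### 4.2. The Generator

Fix an ordered $\eta/2$-net $X$ of $\mathcal X$ with $|X|\le(5R/\eta)^d$. Set
$$k=\lceil Ck_0\rceil,\qquad N=\min\{n,\lfloor e^{cq/\ell}\rfloor\},\qquad h=\lceil\sqrt{2n/N}\,\rceil .$$
Fix a tape $\omega_\tau$ for each $k$-subset $\tau\subset X$. Fix also a map $T_A$ from Lemma 4.2 for each $A\subset X$ with $|A|\le N$. Every approximation below has accuracy $\eta/2$.

1. Round each record to $X$, and let $n_x$ be the count of $x$. *Mark* $x$ if $\lfloor\sqrt{n_x}\rfloor$ is odd and at most $h$.
2. If at least $k$ points are marked, let the *seed* $\tau$ be the first $k$ of them, and output $G_{\omega_\tau}(D)$.
3. Otherwise, if the support $A$ of the data has at most $N$ points, output $T_A(\widehat\mu_D)$.
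4. Otherwise, output a fixed Maurey approximation of $\widehat\mu_D$.

The square root of a count fluctuates by a constant, so each mark carries a constant amount of entropy. Yet one replacement changes a given mark with probability only about $h/n$. The seed is thus both unpredictable and stable. When there are too few marks, the support is small and stable, and Step 3 applies.

## 5. The Size–Risk Trade-Off

**Corollary 5.1** (Logarithmic threshold). *Fix $\eta\le\eta_0$, $B\ge1$ and $b\ge1$. There is $C'=C'(\eta,B,b)$ such that, whenever*
$$n\ge16,\qquad C'\log n\le d,R^2\le n^b,\qquad C'\log\log n\le m\le n,$$
*we have*
$$\frac1{C'}\left(\frac{e^{-C'm}}{\sqrt n}+\frac1n\right)\le S^*\le C'\log^2n\left(\frac{e^{-m/C'}}{\sqrt n}+\frac1n\right).$$

In this range, $S^*=n^{-1/2+o(1)}$ when $m=o(\log n)$. Once $m$ is a large multiple of $\log n$, $S^*=O(\log^2n/n)$. The threshold has the same order in dimension $C'\log n$ as in dimension $n^b$.

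**The square-root size.** Lei et al. (2026) propose $m=\lfloor\sqrt n\rfloor$ with approximation error $O(m^{-\alpha})$. Their best-case risk bound there is $O(n^{-1/2})$. It assumes that the tangent Gram matrix has least eigenvalue at least $cm^{-a}$ for some $a<1$.

With bounded total weight, this assumption fails for large $m$. Moving the point of smallest absolute weight gives a diagonal entry of at most $B^2/m^2$. Theorem 4.1 gives a different generator with risk $O(\Lambda\log^2n/n)$ at the same size and with no such assumption. This holds for every fixed $0<\alpha<1/2$ and polynomially bounded $d$ and $R$.

**Low dimension.** Applying Lemma 4.2(b) to the whole net gives $S^*\le4/n$ when $m\ge Cd\eta^{-2}\log^2(dR/\eta)$. The dimension assumption in Theorem 3.1 is therefore necessary up to logarithms.

## 6. Discussions

The lower bound concerns an informed adversary, and its hard distribution depends on $F$ and $n$. It is consistent with the conditional theorem of Lei et al. (2026). It shows that the conclusion of that theorem cannot be made uniform over distributions at fixed size. Determinism is needed, by Lemma 4.3. We do not treat weights of unbounded total size, and the constants are far from optimized.

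The upper bound is an existence result about the RKHS-compatible risk. Our generator can publish rounded training records, so it gives no guarantee against an adversary who simply reads the released points. A nearly optimal value of this risk is thus compatible with disclosure.

Two gaps remain: the factor $\ell$ in the exponent when $\eta\to0$, and the prefactors ($\eta^2$ against $\eta k_0^2$, and $k_0^2$ on the $1/n$ term).

## 7. Concluding Remarks

For deterministic, order-independent specifications of bounded weight, accuracy and one-record stability require different sizes. A constant number of points gives constant accuracy. On the domains of Corollary 5.1, sensitivity near $1/n$ takes order $\log n$ points, and that many suffice.

# A. Related Work

## A.1. Learnware and Stability

Lei et al. (2024) study the RKME released alone. Lei et al. (2026), the closest work, introduce the risk used here. Both analyze the RKME optimizer, and neither gives a lower bound over generators.

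The informed adversary is standard (Balle et al., 2022). The quantity $S$ is a distributional form of average sensitivity (Varma & Yoshida, 2021), for which Yoshida & Ito (2022) construct randomized clustering coresets.

## A.2. Topological Obstructions

Kainen et al. (2001) rule out continuous near-best approximation by networks. Dym et al. (2024) bound the size of continuous weighted frames. These results concern continuous maps and involve no sample size.

Applying topology to an algorithm's output law, as a function of the data distribution, comes from work on replicability (Chase et al., 2023; Dixon et al., 2023). We know of no earlier result giving the exponential law or the $\log n$ threshold.

## A.3. Theoretical Tools

Lemma 3.3 adapts the semigroup method of Ivanisvili et al. (2020). The dimension reduction in Lemma 4.2 is due to Cohen et al. (2022). Lemma 4.3 uses min-wise sampling (Broder, 1997).

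Taking randomness from the input is an idea of Goldreich & Wigderson (2002). Here the seed must also be symmetric and survive a replacement. We analyze it by conditioning on a double sample, as in classical symmetrization and in Steinke & Zakynthinou (2020).

# B. Proofs for Sections 2 and 3

## B.1. Proof of Lemma 2.3

Given the model, the side information and $T=t$, the release is the fixed element $u_t=F(Y_t,X_2,\dots,X_n)$. The supremum of $g(u_1)-g(u_0)$ over compatible tests is $\min\{2,\Lambda\|u_1-u_0\|\}$. It is attained with $v$ parallel to $u_1-u_0$ and $\psi$ a clipped shift.

The certificate is the expectation of half this supremum times the smaller model-only posterior probability of $T$. That probability is at most $1/2$, with equality for a data-independent model.

Since $\|u_1-u_0\|\le2\eta+2/n$, the minimum equals its second argument when $\Lambda(\eta+1/n)\le1$. Answering $1$ with probability $(1+g(u_T))/2$ succeeds with probability $\frac12+\frac14(g(u_1)-g(u_0))$. ∎

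## B.2. A Common-Zero Lemma

Let $\mathcal V_M=\{e+ie':e,e'\in\mathbb R^{M+2}\text{ orthonormal}\}$. The unit circle $\mathbb T$ acts on $\mathcal V_M$ by scalar multiplication. For $\theta\in\mathbb T^3$ and $a\in\mathbb Z^3$, write $\theta^a=\prod_i\theta_i^{a_i}$.

**Lemma B.1.** *Let $I\subset\mathbb Z^3\setminus\{0\}$ with $|I|\le M$. For $s\le L$ and $a\in I$, let $f_{s,a}:(\mathcal V_M^3)^L\to\mathbb C$ be continuous, with*
$$f_{s,a}(\theta\zeta)=\theta_s^af_{s,a}(\zeta)\quad\text{for all }\theta\in(\mathbb T^3)^L.$$
*Then the $f_{s,a}$ have a common zero.*

*Proof.* The quotient $\mathcal V_M/\mathbb T$ is the smooth quadric $\{\zeta\cdot\zeta=0\}\subset\mathbb{CP}^{M+1}$. It has complex dimension $M$ and degree two, so its hyperplane class satisfies $x^M\ne0$. By the Künneth formula, the rational cohomology of the product of $3L$ quadrics contains $\mathbb Q[x_{s,i}]/(x_{s,i}^{M+1})$.

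The functions form a section of a sum of complex line bundles over this product. Up to sign, its Euler class is
$$\prod_s\prod_{a\in I}(a_1x_{s,1}+a_2x_{s,2}+a_3x_{s,3}).$$
This is a nonzero polynomial of degree at most $M$ in each variable, so the class is nonzero. A bundle with nonzero Euler class has no nowhere-vanishing section (Milnor & Stasheff, 1974, §9). ∎

## B.3. Proof of Proposition 3.2

The constants $c_1$, $t_0(B)$ and the radius $r$ are fixed below. Let $L=\lfloor c_1\eta^{-2}\rfloor$, which is positive if $\eta_0^2\le c_1$. Let $t$ be the least integer with $t\ge t_0(B)$ and $t^3>4m/L$. Put
$$p=t^3\le C_B+Cq,\qquad I=\{a\in\mathbb Z^3:0<|a|_\infty<t\},\qquad M=8p\ge|I|.$$

**Step 1: The distributions.** Choose three orthogonal copies of $\mathbb R^{M+2}$ in $\mathbb R^d$. Choose sites $o_1,\dots,o_L$ at mutual distance at least $2r$. By a volume argument, they fit in a ball of radius $2rL^{1/d}\le2e^2r$. We will have $r^2\le C_B\log((1+q)/\eta)$, so the balls of radius $\sqrt3$ around the sites lie in $\mathcal X$.

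Let $V$ be a $1/2$-net of the unit sphere of $\mathbb R^{M+2}$, with $|V|\le5^{M+2}$. For $z\in\mathcal V_M$, define a probability distribution on $V$ by
$$Q_z(v)\propto(|z\cdot v|^2-1/2)_+.$$
The normalizer is positive, since some $v\in V$ has $v\cdot\operatorname{Re}z\ge7/8$.

For $\zeta\in(\mathcal V_M^3)^L$, let $P_\zeta$ be the law of $o_s+(v_1,v_2,v_3)$, drawn as follows. The site $s$ is uniform. With probability $1/2$ the $v_i$ are independent and uniform on $V$. Otherwise they are independent with laws $Q_{\zeta_{s,i}}$.

The family $P_\zeta$ is continuous and invariant under the torus action. Its support is fixed, and all its masses are at least $(2L\,5^{24p+6})^{-1}$.

**Step 2: Test functions.** Let $w_s(x)=(\zeta_{s,i}\cdot(x-o_s))_{i\le3}\in\mathbb C^3=\mathbb R^6$, where $\zeta_{s,i}$ acts on the $i$th copy. These are the coordinates of an orthogonal projection of $x-o_s$. For a function $\phi$ on $\mathbb R^6$, set
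$$[\phi]_s(x)=\phi(w_s(x))\,e^{-|x-o_s|^2/2}.$$

Call $\phi$ *$(A,\rho)$-limited* if $\phi(w)=\int e^{i\xi\cdot w}d\kappa(\xi)$ for a complex measure $\kappa$ on $\{|\xi|\le\rho\}$ of total variation at most $A$.

In the complexified RKHS, the inner product is $(2\pi)^{-d/2}\int\hat f\,\overline{\hat g}\,e^{|\omega|^2/2}d\omega$, with the unitary Fourier transform. For $e_{o,\xi}(x)=e^{i\xi\cdot(x-o)-|x-o|^2/2}$, a Gaussian integral gives
$$|\langle e_{o,\xi},e_{o',\xi'}\rangle|=e^{\xi\cdot\xi'-|o-o'|^2/2}.$$

Suppose $e^{-2r^2}\le1/L$, and let $\phi_1,\dots,\phi_L$ be $(A,\rho)$-limited. The Gram matrix of the $[\phi_s]_s$ then has absolute row sums at most $2A^2e^{\rho^2}$. Hence
$$\sum_s|\langle[\phi_s]_s,U\rangle|^2\le2A^2e^{\rho^2}\|U\|^2\qquad(U\in\mathcal H).\tag{1}$$

**Step 3: Good sites.** Let $J_0(u)=\frac1{2\pi}\int_0^{2\pi}e^{iu\cos\vartheta}d\vartheta$ and $\Psi(w)=\prod_{i\le3}(1-J_0(|w_i|))$. The function $\Psi$ is nonnegative, torus-invariant and $(8,\sqrt3)$-limited. It vanishes when some $w_i=0$. It is bounded below by a positive constant when every $|w_i|$ lies in $[2^{-1/2},1]$.

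Fix $\zeta$ and a dataset $D$ in the event $\mathcal E$ for $P_\zeta$. Then $\langle[\Psi]_s,\widehat\mu_D\rangle\ge5c_0/L$ for every $s$, with an absolute constant $c_0\in(0,1)$.

Let $\nu=\sum_j\beta_j\delta_{z_j}$ represent $F(D)$, and let $\nu_s$ be its restriction to the open ball of radius $r$ around $o_s$. Call $s$ *good* if

- $\int[\Psi]_s\,d\nu\ge4c_0/L$,
- $\nu_s$ has fewer than $p$ atoms, and
- $\nu_s$ has total variation at most $4B/L$.

Take $c_1=c_0^2/(512e^3)$. By (1) with $U=F(D)-\widehat\mu_D$, the first condition fails at no more than $128e^3\eta^2L^2/c_0^2\le L/4$ sites. The balls are disjoint, so each of the other conditions also fails at no more than $L/4$ sites. At least $L/4$ sites are therefore good.

**Step 4: A good site breaks the symmetry.** Cut off $\Psi$ to obtain a real, torus-invariant $\chi\in C_c^\infty((\mathbb C\setminus\{0\})^3)$, depending only on $B$, with
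$$|\chi(w)-\Psi(w)|\,e^{-|w|^2/2}\le c_0/(4B).$$

Put $\chi_a(w)=\chi(w)\prod_i(w_i/|w_i|)^{a_i}$. For $a\in I$, its derivatives of order $j\le26$ are $O_B(t^j)$. Hence
$$|\hat\chi_a(\xi)|\le C_B\min\{1,(t/|\xi|)^{26}\}.$$
Let $\tilde\chi_a$ be the Fourier truncation of $\chi_a$ to $|\xi|\le t^{3/2}=\sqrt p$. Integrating the last bound over $\mathbb R^6$ gives a constant $A_B\ge8$ such that
$$\tilde\chi_a\text{ is }(A_Bp^2,\sqrt p)\text{-limited},\qquad\|\tilde\chi_a-\chi_a\|_\infty\le A_Bt^{-4}.$$
Truncation to a ball commutes with rotations, so $\tilde\chi_a(\theta w)=\theta^a\tilde\chi_a(w)$.

Now fix $t_0=\lceil8BA_B/c_0\rceil$, and define $r$ by
$$A_Bp^2Be^{-r^2/2}=c_0/(2pL).$$
This $r$ meets the requirements of Steps 1 and 2.

At a good site, set $m_a=\int[\chi_a]_s\,d\nu_s$. Then
$$m_0\ge4c_0/L-8Be^{-r^2/2}-c_0/L\ge2c_0/L.$$

Consider the $p\times p$ matrix $(m_{a-a'})$, indexed by $a,a'\in\{1,\dots,t\}^3$. Each atom of $\nu_s$ contributes rank at most one, so the matrix is singular. It is therefore not strictly diagonally dominant, and some $a\in I$ has $|m_a|\ge2c_0/(pL)$.

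Replacing $\chi_a$ by $\tilde\chi_a$ costs at most $4BA_Bt^{-4}/L\le c_0/(2pL)$. Replacing $\nu_s$ by $\nu$ then costs at most $c_0/(2pL)$. Thus
$$\max_{a\in I}|\langle[\tilde\chi_a]_s,F(D)\rangle|\ge c_0/(pL)\quad\text{at every good site}.\tag{2}$$

**Step 5: A symmetric mean.** Define
$$f_{s,a}(\zeta)=\big\langle[\tilde\chi_a]_s,\ \mathbb E_{D\sim P_\zeta^n}F(D)\big\rangle .$$
The expectation is a finite sum whose coefficients are polynomials in $P_\zeta$, so $f_{s,a}$ is continuous. It is equivariant because $P_\zeta$ is invariant. Lemma B.1 gives a $\zeta$ at which all the $f_{s,a}$ vanish.

Take $P=P_\zeta$, and apply (1) and (2) to $U=F(D)-\mathbb E_PF$. On $\mathcal E$,
$$\frac L4\Big(\frac{c_0}{pL}\Big)^2\le2A_B^2p^4e^p\,\|F(D)-\mathbb E_PF\|^2 .$$
Since $p\le C_B+Cq$ and $L\le\eta^{-2}$, this inequality and the mass bound in Step 1 give the proposition. ∎

## B.4. Proof of Lemma 3.3

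For $t\in[0,1]$, let $K_t(x,y)=t+(1-t)\mathbf 1_{x=y}/P(y)$. Let the pairs $(X_i,Y_i)$ be independent with the symmetric law $P(x)P(y)K_t(x,y)$. Put $F_t(X)=\mathbb E[F(Y)\mid X]$, so that $F_0=F$ and $F_1=\mathbb EF$.

Write $\xi_i=\partial_t\log K_t(X_i,Y_i)$ and $\nabla_iF=F-\mathbb E_iF$, where $\mathbb E_i$ averages over the $i$th record. Since $\mathbb E[\xi_i\mid X,Y_{-i}]=0$,
$$\partial_tF_t(X)=\mathbb E\Big[\sum_i\xi_i\nabla_iF(Y)\ \Big|\ X\Big].$$

Given $Y$, the $\xi_i$ are independent and centered. With $u=P(Y_i)$, their variances are
$$\frac{1-u}t+\frac{(1-u)^2}{1-t+tu}\le\frac1{t(1-t)}.$$
Jensen's inequality and $\int_0^1(t(1-t))^{-1/2}dt=\pi$ now give
$$\mathbb E\|F-\mathbb EF\|\le\pi\,\mathbb E\Big(\sum_i\|\nabla_iF\|^2\Big)^{1/2}.$$

By permutation invariance, records with the same value have the same $\nabla_iF$. Let $n_x$ be the count of $x$. Grouping equal records gives
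$$\Big(\sum_i\|\nabla_iF\|^2\Big)^{1/2}\le\sum_i\frac{\|\nabla_iF\|}{\sqrt{n_{X_i}}}.$$
On $\mathcal E$, every count is at least $n\delta^2/2$. Off $\mathcal E$, the left side is at most $4\sqrt n$. The claim follows because $\mathbb E\|\nabla_iF\|\le S(F,P)$. ∎

## B.5. Proof of Theorem 3.1

Let $P_t=(1-t)\delta_x+t\delta_y$, where $|x-y|=2$. Then $\|\varphi(x)-\varphi(y)\|>1$, and accuracy gives
$$\|\mathbb E_{P_{3/4}}F-\mathbb E_{P_{1/4}}F\|\ge1/2-2\eta\ge1/4.$$
For $t\in[1/4,3/4]$,
$$\Big\|\frac d{dt}\mathbb E_{P_t}F\Big\|\le\frac{nS(F,P_t)}{2t(1-t)}\le\frac83nS(F,P_t).$$
Hence $S(F,P_t)\ge3/(16n)$ for some $t$.

Now take $P$ and $\delta$ from Proposition 3.2, and let $n_1$ be a large absolute constant. If $n<\max\{\delta^{-4},n_1\}$, then $\delta^2/\sqrt n\le\sqrt{n_1}/n$, and the first bound suffices.

Otherwise $\delta\ge n^{-1/4}$, and Chernoff's bound gives
$$\Pr(\mathcal E^c)\le\delta^{-2}e^{-n\delta^2/8}\le\sqrt n\,e^{-\sqrt n/8}.$$
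Proposition 3.2 and Lemma 3.3 then yield $\delta/2\le\pi\sqrt{2n}\,S(F,P)/\delta$. So $S(F,P)\ge\delta^2/(9\sqrt n)$. The worse of $P$ and $P_t$ proves the theorem. ∎

# C. Proofs for Sections 4 and 5

## C.1. Proof of Lemma 4.2

Let $\epsilon=\eta/6$. By Maurey's lemma, $K$ has an $\epsilon$-net of size at most $N^{\lceil\epsilon^{-2}\rceil}$. The Johnson–Lindenstrauss lemma maps this net into $\mathbb R^j$, with $j\le C\eta^{-2}\log N$, multiplying distances by factors in $[1/2,1]$.

Extend this map and its inverse by Kirszbraun's theorem, and compose the second extension with projection onto $K$. We obtain a 1-Lipschitz map $a:K\to\mathbb R^j$ and a 2-Lipschitz map $b:\mathbb R^j\to K$. Their composition fixes the net, so $\|b(a(\mu))-\mu\|\le3\epsilon$.

**Part (a).** Take the Kuhn triangulation of a cubic grid of side $\epsilon/\sqrt j$. Assign to each vertex $z$ a Maurey approximation within $\epsilon$ of $b(z)$. Interpolate linearly, and let $T\mu$ be the value at $a(\mu)$.

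Each simplex has $j+1$ vertices and diameter $\epsilon$. So $T\mu$ uses at most $(j+1)\lceil\epsilon^{-2}\rceil$ vectors and is within $6\epsilon$ of $\mu$.

Each partial derivative of the interpolant is a difference quotient along a grid edge, and so has norm at most $4\sqrt j$. The Lipschitz constant is at most $4j$.

**Part (b).** List the vectors as $v_1,\dots,v_N$, repeating some if necessary, and write $\Phi\beta=\sum_i\beta_iv_i$. Let $\lambda=\epsilon^2/(3\log4N)$, and draw independent exponential variables $E_1,\dots,E_N$ of mean $\lambda$. For $y\in K$, let $\beta(y)$ minimize
$$\tfrac12\|y-\Phi\beta\|^2+\tfrac\lambda2|\beta|^2-E\cdot\beta$$
over the probability simplex. Set $T\mu=\Phi\beta(b(a(\mu)))$.

With $\Gamma=\Phi^*\Phi+\lambda I$, the optimality conditions are
$$E=\Gamma\beta-\Phi^*y+t\mathbf1-g,\qquad g\ge0,\qquad g_i\beta_i=0.\tag{3}$$

*Accuracy.* With probability at least $3/4$, $\max_iE_i\le\lambda\log4N$. On this event, comparison with an exact representation of $y$ gives $\|y-\Phi\beta(y)\|^2\le\lambda+2\max_iE_i\le\epsilon^2$. So $\|T\mu-\mu\|\le4\epsilon$.

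*Stability.* Adding the variational inequalities for two inputs $y,y'$ gives
$$\|\Phi(\beta-\beta')\|^2+\lambda|\beta-\beta'|^2\le\langle y-y',\Phi(\beta-\beta')\rangle.$$
Both $\|\Phi(\beta-\beta')\|$ and $\lambda|\beta-\beta'|$ are therefore at most $\|y-y'\|$, and $T$ is 2-Lipschitz.

By (3), each $t-g_i$ changes by at most $3\|y-y'\|$. Since $t=\max_i(t-g_i)$, each $g_i$ changes by at most $6\|y-y'\|$.

*Sparsity at a fixed $y$.* Let $s$ be the size of the support of $\beta$. Let $u$ be the number of indices outside the support with $g_i<\lambda/11$. Equation (3) is a bijection between $E\in\mathbb R^N$ and the feasible triples $(\beta,g,t)$, and it is affine for each fixed support. We use two injective, piecewise affine maps of the positive orthant into itself.

The first map is $E\mapsto E+4\beta$. It is injective because $\beta$ is a monotone operator in $E$. It multiplies the exponential density by $e^{-4/\lambda}$.

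Its Jacobian is $\prod_i(1+4/\alpha_i)$, where the $\alpha_i$ are the $s-1$ eigenvalues of $\Gamma$ compressed to the tangent space of the supporting face. For $s\ge2$, their average is at most $s(1+\lambda)/(s-1)\le4$. Since $\log(1+4/\alpha)$ is convex and decreasing, the Jacobian is at least $2^{s-1}$. A change of variables gives
$$\mathbb E\,2^{s-1}\le e^{4/\lambda}.$$

The second map keeps $\beta$, sends $t$ to $t+\lambda$, and sends $g_i$ to $g_i+\min\{\lambda,11g_i\}$. It raises $E_i$ by $(\lambda-11g_i)_+$, so it multiplies the density by at least $e^{-s-u}$. Its Jacobian is $12^u$. Since $12/e>4$,
$$\mathbb E[e^{-s}4^u]\le1.$$

Markov's inequality, applied to both bounds, gives for every positive integer $s_0$
$$\Pr(s+u>3s_0)\le2^{-s_0}e^{4/\lambda}+e^{s_0}4^{-2s_0}\le2^{1-s_0}e^{4/\lambda}.$$

*Uniform sparsity.* The set $b(a(K))$ has a $\lambda/70$-net of size at most $(1+560/\lambda)^j$. Take $s_0=\lceil C(j\log(1/\lambda)+1/\lambda)\rceil$. With probability at least $3/4$, $s+u\le3s_0$ at every net point.

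An index used at any $y\in b(a(K))$ has $g_i\le6\lambda/70<\lambda/11$ at the nearest net point. So at most $3s_0$ indices are used at $y$. Fix any $E$ for which both the accuracy event and the sparsity event hold. ∎

## C.2. Proof of Lemma 4.3

Let $X$ be the finite domain, and represent $D$ by the $n$-element set $\{(x,i):1\le i\le n_x\}$. Under a uniformly random order on $X\times[n]$, the first element of this set is a uniformly random record of $D$. It differs between $D$ and $D'$ with probability at most $2/n$.

A *trial* uses $\lceil8\eta^{-2}\rceil$ independent orders and averages the selected feature vectors to obtain $A(D)$. The trial accepts if $\|A(D)-\widehat\mu_D\|$ is at most an independent threshold drawn uniformly from $[\eta/2,\eta]$. The tape lists independent trials, and $G_\omega(D)$ is the first accepted average.

Since $\mathbb E\|A(D)-\widehat\mu_D\|^2\le\eta^2/8$, each trial accepts with probability at least $1/2$. Also $\mathbb E\|A(D)-A(D')\|\le4/n$. The two errors therefore differ by at most $6/n$ on average, and the two decisions differ with probability at most $12/(\eta n)$.

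Consider the first trial that accepts for either dataset. If it accepts for both, the outputs differ by $\|A(D)-A(D')\|$. Otherwise they differ by at most $2\eta+2/n$. So a trial, once reached, contributes at most $30/n$ in expectation. Trial $i$ is reached with probability at most $2^{1-i}$, and summing gives $60/n$. ∎

## C.3. A Lemma on Counts

Call an integer $j$ *marked* if $\lfloor\sqrt j\rfloor$ is odd and at most $h$. Call it *critical* if exactly one of $j-1$ and $j$ is marked. In particular, $1$ is critical. For $Z\sim\mathrm{Poisson}(\lambda)$, let $\gamma(\lambda)=\Pr(Z\text{ is marked})$.

**Lemma C.1.** *Suppose $h\ge1$ and $(h+1)^2\le n/2$. Then:*

*(a) A $\mathrm{Binomial}(j,1/2)$ variable is marked with probability at most $1-c$, for every $j$.*

*(b) $\gamma(\lambda)\ge c\min\{1,\lambda\}$ for $\lambda\le h^2$.*

*(c) $\mathbb E[Z\,\mathbf1_{Z\text{ critical}}]\le Ch(\log n)\gamma(\lambda)+\lambda/n$ for every $\lambda$.*

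*Proof.* (a) The square root of the variable, minus $\sqrt{j/2}$, converges in law to $\mathcal N(0,1/8)$. Some interval $[i,i+1)$ with $i$ even starts within distance $2$ of $\sqrt{j/2}$. This proves the claim for large $j$. For each remaining $j$, the value $0$ has positive probability.

(b) For $\lambda\le1$, use $\Pr(Z=1)\ge\lambda/e$. For $\lambda\ge1$, let $i\le h$ be the largest odd integer not exceeding $\sqrt\lambda$. The probability that $\lfloor\sqrt Z\rfloor=i$ is bounded below on bounded ranges of $\lambda$. It is also bounded below for large $\lambda$, because $\sqrt Z-\sqrt\lambda$ converges in law to $\mathcal N(0,1/4)$.

(c) For $\lambda\le1$, the left side is at most $\lambda\le e\gamma(\lambda)$. Let $\lambda\ge1$, and set $\rho=\sqrt{3\log n}$. The critical integers are the endpoints of the marked blocks $B_i=[i^2,(i+1)^2)$. We have
$$\Pr(Z=j)\le e^{-\lambda}(e\lambda/j)^j\le e^{-(\sqrt j-\sqrt\lambda)^2}.$$
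So the endpoints with $|\sqrt j-\sqrt\lambda|>\rho$ contribute at most $1/n$ in total. Let $j$ be any other endpoint of a marked block $B_i$.

If $i\le20\rho$, then $j,\lambda\le C\log n$. One of $j-1$ and $j$ lies in $B_i$, and $j\Pr(Z=j)=\lambda\Pr(Z=j-1)$. Hence $j\Pr(Z=j)\le C(\log n)\Pr(Z\in B_i)$.

If $i>20\rho$, then the ratios $\lambda/j'$ of consecutive probabilities, for $i^2<j'\le(i+1)^2$, satisfy $|\log(\lambda/j')|\le5\rho/i$. So at least $i/(10\rho)$ integers in $B_i$ each have probability at least $\Pr(Z=j)/e$. Hence $j\Pr(Z=j)\le Ch\rho\Pr(Z\in B_i)$.

Summing over the blocks proves (c). ∎

## C.4. Proof of Theorem 4.1

If $n\le Ck$, any Maurey generator satisfies the bound. Otherwise, the assumption on $q$ lets us assume $N\ge Ck$ with a large constant. In particular, $(h+1)^2\le n/2$.

Use Lemma 4.2(a) if $\eta^{-2}\le\log m$, and Lemma 4.2(b) otherwise. If the constant $c$ in the definition of $N$ is small, every branch of the generator uses at most $m$ points. Every $T_A$ has Lipschitz constant at most $C\log^2n$.

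Rounding costs at most $\eta/2$, so we obtain an $(m,\eta,1)$-generator. It remains to bound $S(F,P)$ for distributions $P$ on $X$.

**Step 1: Choosing the tapes.** Fix $W\in X^{2n}$ and permute it uniformly at random. Let $D$ consist of the first $n$ entries, and obtain $D'$ by replacing the first entry with entry $n+1$. Let $p_\tau$ be the probability that $D$ has seed $\tau$.

Suppose instead that each entry of $W$ were kept by an independent fair coin. The counts would then be independent binomials. By Lemma C.1(a), all points of $\tau$ would be marked with probability at most $(1-c)^k$. Exactly $n$ entries are kept with probability at least $1/(2n+1)$, so
$$p_\tau\le p^*:=(2n+1)(1-c)^k.$$

Draw the tapes independently, and set
$$Y_\tau=\mathbb E_{\rm perm}\big[\mathbf1_{D\text{ has seed }\tau}\,\|G_{\omega_\tau}(D)-G_{\omega_\tau}(D')\|\big].$$
These variables are independent and satisfy $0\le Y_\tau\le2p_\tau$. By Lemma 4.3, $\mathbb E\sum_\tau Y_\tau\le60/n$. Since $\sum_\tau p_\tau^2\le p^*$, Hoeffding's inequality gives
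$$\Pr\Big(\sum_\tau Y_\tau>\frac{61}n\Big)\le\exp\Big(-\frac1{2n^2p^*}\Big)<|X|^{-2n}.$$
The last inequality holds because $k\ge C(\log n+\log\log|X|)$.

Fix tapes for which the sum is at most $61/n$ for every $W$. Averaging over $W\sim P^{2n}$ shows that, for every $P$, the pairs $(D,D')$ with a common seed contribute at most $61/n$ to $S(F,P)$.

**Step 2: Comparison with Poisson counts.** Put $\lambda_x=nP(x)$. The counts $n_x$ have the law of independent variables $Z_x\sim\mathrm{Poisson}(\lambda_x)$ conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. So any event is at most $e\sqrt n$ times as likely as in the Poisson model.

For $j\le n/2$, Stirling's formula also gives
$$\Pr(n_x=j)\le\Pr(Z_x=j)\frac{e\sqrt n}{\sqrt{2\pi(n-j)}}\le2\Pr(Z_x=j).\tag{4}$$

There are two cases.

*Case I: $\sum_x\gamma(\lambda_x)\ge8k$.* Let $J$ be the shortest initial segment of $X$ on which the sum reaches $8k$. By Chernoff's bound, $J$ contains at least $k$ marked points, except with probability at most $e\sqrt n\,e^{-3k}\le1/n$.

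*Case II: $\sum_x\gamma(\lambda_x)<8k$.* Let $J=X$. At most $n/h^2\le N/2$ points have $\lambda_x>h^2$. By Lemma C.1(b), the expected number of other points present in the Poisson model is at most $8k/c$. By Chernoff's bound and $N\ge Ck$, the support of $D$ has at most $N$ points, except with probability at most $1/n$.

**Step 3: The branch rarely changes.** In both cases, $\sum_{x\in J}\gamma(\lambda_x)\le8k+1$. Exchangeability, (4) and Lemma C.1(c) give
$$\Pr(X_1\in J,\ n_{X_1}\text{ critical})=\frac1n\sum_{x\in J}\mathbb E[n_x\mathbf1_{n_x\text{ critical}}]\le\frac{Ckh\log n}n .$$
The same bound holds for $X_1'$ in $D'$.

Suppose that neither of these two events occurs, nor the exceptional event of Step 2. Then deleting the first record of either dataset changes neither its marked points in $J$ nor its support in $J$. So $D$ and $D'$ agree in both respects.

In Case I, the two datasets have a common seed. In Case II, either they have a common seed, or both use the same map $T_A$. In the latter situation their outputs differ by at most $C\log^2n/n$.

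On the remaining event, accuracy bounds the difference of the outputs by $2\eta+2/n$. Since $h\le3\sqrt{n/N}$,
$$S(F,P)\le\frac{C\log^2n}n+\frac{C\eta k\log n}{\sqrt{nN}}.$$
Substituting $k$ and $N$ proves the theorem. ∎

## C.5. Proof of Corollary 5.1

Constants here may depend on $\eta$, $B$ and $b$.

If $q\le\log n$, the assumptions of Theorem 3.1 hold, and it gives the lower bound. If $q>\log n$, the exponential term is below $1/n$, and $S^*\ge3/(16n)$ suffices.

For the upper bound, $k_0=O(\log n)$ and $q/\ell\ge\eta^4m$. The condition $m\ge C'\log\log n$ therefore implies the hypothesis of Theorem 4.1, whose conclusion is the stated bound. ∎
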